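# A Short Proof of the Limit Theorems for Local Exponential Frontier Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martins-Filho, Torrent and Ziegelmann (2013) estimate a multiplicative production frontier by fitting a local exponential model to squared residuals. We give a short, self-contained proof of their three theorems, for one input and under their sampling, smoothness and bandwidth conditions. The theorems provide a uniform expansion and a normal limit for the variance estimator, uniform consistency of the local parameters, and a normal limit for the frontier estimator after a random centering. The last result requires that the frontier be anchored at units whose inputs lie in a compact set on which the input density is bounded away from zero, and that their largest efficiency approach one. The restriction on inputs is tacit in the original statement, and we show that it cannot simply be omitted. The proof reduces the exponential fit to an exact two-by-two linear system.

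*Keywords:* Frontier Models, Conditional Variance, Local Exponential Regression.

*JEL Codes:* C14, C21.

## 1. Introduction

Since Farrell (1957), the efficiency of a production unit has been measured by comparing its output with the largest output attainable from its inputs. That largest output, the frontier $\rho(x)$, must be estimated, so inference on efficiency depends on the distribution of a frontier estimator. Martins-Filho and Yao (2007) approached this problem through the model

$$Y_i=\frac{\sigma(X_i)}{\sigma_R}R_i,\qquad i=1,\dots,n. \tag{1}$$

Here $X_i$ is the input and $Y_i$ the output. The unobserved efficiency $R_i\in[0,1]$ has constant conditional mean $\mu_R$ and variance $\sigma_R^2$. The frontier is $\rho=\sigma/\sigma_R$, and since $V(Y_i|X_i)=\sigma^2(X_i)$, its shape can be recovered from a conditional variance.

Martins-Filho and Yao used the local linear variance estimator of Fan and Yao (1998), which can be negative. Martins-Filho, Torrent and Ziegelmann (2013), henceforth MTZ, replaced it with the positive local exponential estimator of Ziegelmann (2002). Their analysis expands an auxiliary linear estimator, treats uniform consistency by a separate term-by-term argument, and passes to the exponential estimator through a proof in Hall et al. (1999). It takes about twenty pages and imports the residual bounds and the final frontier step from Martins-Filho and Yao (2007). General results on local nonlinear fits are available, such as Kong et al. (2010) and, for compact parameter spaces, Kristensen and Lee (2019). We know of no other proof of the theorems of MTZ.

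Our proof rests on two observations. First, the estimating equations of the exponential fit are the normal equations of the auxiliary linear fit, with the kernel $K(u)$ multiplied by $e^{bu}$ for a random $b$ of the order of the bandwidth. Second, kernel averages can be bounded simultaneously over all weight functions of bounded variation, so this random factor needs no separate treatment. One linear system then gives consistency of level and slope, as well as the expansions of both estimators. The separate consistency argument and the transfer between estimators are no longer needed. Beyond elementary probability, we use only Bernstein's inequality and Lindeberg's theorem.

The individual tools are known. The decomposition of squared residuals is that of Fan and Yao (1998). Controlling kernel sums through the empirical process on short intervals goes back to Stute (1982); see also Härdle et al. (1988). Reading nonlinear estimating equations as reweighted linear ones is the familiar idea behind iteratively reweighted least squares. Our existence argument starts from the basic inequality of least squares theory (van de Geer (2000)), and the passage from variance to frontier follows the approach of Martins-Filho and Yao (2007).

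Section 2 gives the assumptions and the estimator. Section 3 states the results and compares them with those of MTZ, and Section 4 concludes. All proofs are in the Appendix.

## 2. Statistical Model and Estimation Procedure

As in the theorems of MTZ, there is one input. Fix a compact set $G\subset(0,\infty)$ and write $v=\sigma^2$.

**Assumption A1.** 1. The pairs $(X_i,R_i)$ are independent and have a common density. 2. The density $g_X$ of $X_i$ is bounded and bounded away from zero on $G$.

**Assumption A2.** 1. Model (1) holds with $X_i>0$ and $R_i\in[0,1]$. 2. $E(R_i|X_i)=\mu_R$ and $V(R_i|X_i)=\sigma_R^2>0$. 3. $v=\exp(f)$, where $f$ is twice differentiable on $(0,\infty)$. 4. $v$ and $v''$ are bounded.

**Assumption A3.** $K$ is a symmetric Lipschitz density that vanishes outside $[-1,1]$. We put $\sigma_K^2=\int t^2K(t)\,dt$.

**Assumption A4.** One of the following holds. 1. $g_X$ is Lipschitz on a neighborhood of $G$. 2. $G$ is an interval, and $g_X$ is Lipschitz on $G$ and zero elsewhere.

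Alternative A4.1 covers the setting of MTZ, and in that case we put $G_0=G$. Alternative A4.2 is added to cover designs such as the uniform ones in their simulations. In that case $G_0$ is any compact subset of the interior of $G$.

Let $m=(\mu_R/\sigma_R)\sigma$ and $\epsilon_i=(R_i-\mu_R)/\sigma_R$, and define

$$\eta_i=Y_i-m(X_i)=\sigma(X_i)\epsilon_i,\qquad \xi_i=\eta_i^2-v(X_i),\qquad \mu_4(x)=E(\epsilon_i^4|X_i=x).$$

Both $\eta_i$ and $\xi_i$ are bounded and have conditional mean zero given $X_i$. For a point $x$, a bandwidth $h=h_n$ and any array $a_1,\dots,a_n$, write

$$u_i=\frac{X_i-x}{h},\qquad z_i=(1,u_i)^\top,\qquad \langle a\rangle=\frac1{nh}\sum_{i=1}^nK(u_i)a_i .$$

The estimator has three stages. First, $\hat m(x)$ is the intercept $\alpha$ in the minimizer of $\langle(Y-\alpha-\beta(X-x))^2\rangle$, and $e_i=(Y_i-\hat m(X_i))^2$. Second, with $L_i(\theta)=\exp(\theta_1+\theta_2(X_i-x))$, the vector $\hat\theta(x)$ minimizes

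$$Q_x(\theta)=\langle(e-L(\theta))^2\rangle, \tag{2}$$

and $\hat\sigma^2(x;h)=\exp\hat\theta_1(x)$. The target of $\hat\theta(x)$ is $\theta^0(x)=(f(x),f'(x))$. Third, the first two stages are repeated with a bandwidth $g_n\to0$, and

$$s_R=\Big(\max_{i:X_i\in G}\frac{Y_i}{\hat\sigma(X_i;g_n)}\Big)^{-1},\qquad \hat\rho(x)=\frac{\hat\sigma(x;h)}{s_R}. \tag{3}$$

Under A4.2 the maximum runs over the whole sample. Remark 2 explains the restriction to $G$ under A4.1.

## 3. Asymptotic Characterization of the Estimator

The basic bandwidth condition is

$$h\to0,\qquad nh^3/\ln n\to\infty. \tag{4}$$

Put $\delta=(\ln n/(nh))^{1/2}$ and $r=h^2+\delta$. Condition (4) gives $r=o(h)$. Estimators need only be defined, and equations need only hold, on events whose probability tends to one.

Under A4.1, let $H\subset(0,\infty)$ be a compact neighborhood of $G$, small enough that $g_X$ is bounded and bounded away from zero on a neighborhood of $H$. Under A4.2, let $H=G$. For a function $\varphi$ on $[-1,1]$, let $\|\varphi\|$ be the sum of $\sup|\varphi|$ and the total variation of $\varphi$.

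We begin with two lemmas. Their bounds are uniform in $\varphi$, so they apply when $\varphi$ depends on the data.

**Lemma 1.** *Assume A1–A4 and (4). Let $\zeta_i=\zeta(X_i,R_i)$ with $\zeta$ bounded and measurable. Uniformly in $x\in H$ and $\|\varphi\|\le1$,*

$$\langle\zeta\varphi(u)\rangle-\int K(t)\varphi(t)E(\zeta_1|X_1=x+ht)\,g_X(x+ht)\,dt=O_p(\delta).$$

**Lemma 2.** *Assume A1–A4 and (4).*

*a) For some constant $M$, $\max_{X_i\in H}e_i\le M$ with probability tending to one. Moreover, $\langle(e-v(X))\varphi(u)\rangle=O_p(r)$ uniformly in $x\in G$ and $\|\varphi\|\le1$.*

*b) For each $x\in G$, $\langle e-\eta^2\rangle=O_p(r^2)$.*

The estimating equations associated with (2) are

$$\langle z\,L(\hat\theta)\,(e-L(\hat\theta))\rangle=0. \tag{5}$$

For any $\hat\theta$, Taylor's theorem gives $L_i(\hat\theta)=\exp(\hat\theta_1)(1+\hat\theta_2hu_i)+\tau_i$, where

$$\tau_i=\tfrac12h^2u_i^2\,\hat\theta_2^2\exp(\hat\theta_1+\lambda_i\hat\theta_2hu_i),\qquad\lambda_i\in[0,1]. \tag{6}$$

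MTZ denote this remainder by $\hat\epsilon_i$. Their auxiliary estimator $(\gamma_1^*,\gamma_2^*)$ minimizes $\langle(e-\tau-\gamma_1-\gamma_2hu)^2\rangle$. Put

$$q_i=e_i-\tau_i-v(x)-v'(x)hu_i .$$

Theorems 1, 2 and 3 below correspond to Theorems 3.2, 3.3 and 3.4 of MTZ.

**Theorem 1.** *Assume A1–A4, (4) and $\sup_G|\hat\theta|=O_p(1)$. Let $\tilde v=\gamma_1^*$. If $\hat\theta$ solves (5) throughout $G$, one may also take $\tilde v=\exp\hat\theta_1$.*

*a) We have*

$$\sup_{x\in G_0}\Big|\tilde v(x)-v(x)-\frac{\langle q\rangle}{g_X(x)}\Big|=O_p\Big(h^3+\Big(\frac{h\ln n}{n}\Big)^{1/2}\Big).$$

*b) Let $x\in G_0$. Suppose also that $\mu_4$ is continuous, $nh^5=O(1)$ and $\hat\theta(x)\overset p\to\theta^0(x)$. Put*

$$B_{1n}=\frac{h^2\sigma_K^2}{2}\big(v''(x)-v(x)f'(x)^2\big),\qquad \Omega(x)=\frac{\mu_4(x)-1}{g_X(x)}\int K^2(t)\,dt .$$

*Then*

$$\sqrt{nh}\,\big(\tilde v(x)-v(x)-B_{1n}\big)\overset d\to N\big(0,\sigma^4(x)\Omega(x)\big),$$

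$$\sqrt{nh}\,\Big(\sqrt{\tilde v(x)}-\sigma(x)-\frac{B_{1n}}{2\sigma(x)}\Big)\overset d\to N\Big(0,\frac{\sigma^2(x)\Omega(x)}4\Big).$$

The next theorem supplies the conditions on $\hat\theta$.

**Theorem 2.** *Assume A1–A4 and (4).*

*a) If $\hat\theta$ solves (5) throughout $G$ and $\sup_G|\hat\theta|=O_p(1)$, then*

$$\sup_G|\hat\theta_1-f|=O_p(r),\qquad\sup_G|\hat\theta_2-f'|=O_p(r/h)=o_p(1).$$

*b) With probability tending to one, $Q_x$ attains its minimum over $\mathbb R^2$ for every $x\in G$. Every choice of minimizers satisfies the hypotheses of part a).*

**Remark 1.** The consistency proof of MTZ starts by placing $\hat\theta$ in a fixed compact set. Part a) is therefore their theorem, with rates added and the bandwidth condition made explicit. Part b) is an addition: it shows that the unrestricted minimizer needs no such assumption.

In the last theorem, $\hat\sigma$ may be computed from minimizers of (2) or from roots as in Theorem 2 a).

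**Theorem 3.** *Assume A1–A4 and $P(X_1\in G)>0$. Let $0<\ell_n\to0$ be nonrandom, and suppose that*

$$\text{(i)}\ \ \sup_{x\in G}|\hat\sigma(x;g_n)-\sigma(x)|=O_p(\ell_n),\qquad\text{(ii)}\ \ 1-\max_{i:X_i\in G}R_i=O_p(\ell_n).$$

*a) Then $s_R-\sigma_R=O_p(\ell_n)$.*

*b) If also $\mu_4$ is continuous, (4) holds and $nh^5\to0$, then for every $x\in G_0$,*

$$\sqrt{nh}\,\big(\hat\rho(x)-\rho(x)-B_{2n}\big)\overset d\to N\Big(0,\frac{\sigma^2(x)}{4\sigma_R^2\,g_X(x)}(\mu_4(x)-1)\int K^2(t)\,dt\Big),$$

*where $B_{2n}=\sigma(x)(s_R^{-1}-\sigma_R^{-1})=O_p(\ell_n)$.*

*If $ng_n^5/\ln n\to\infty$, condition (i) holds automatically with $\ell_n=g_n^2$. In that case $B_{2n}=O_p(g_n^2)$ whenever (ii) holds with $\ell_n=g_n^2$.*

The case $\ell_n=g_n^2$ is the one MTZ adopt for part b), in the discussion preceding their theorem. Their condition $nhg_n^4=O(1)$ is not needed. If $nh\ell_n^2\to0$, the centering $B_{2n}$ can be omitted.

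**Remark 2.** MTZ write the maxima in (3) and (ii) over all observations, while controlling $\hat\sigma$ only on $G$. The two formulations agree when all inputs lie in $G$. Otherwise the unrestricted one can fail.

To see this, let $X_i$ be standard exponential, $R_i$ uniform and independent of $X_i$, $\sigma$ constant and $K$ the Epanechnikov kernel. Take $G=[1,2]$ and $g_n=n^{-1/6}$. Then A1–A4 hold, as do (i) and (ii) with $\ell_n=g_n^2$. The gap between the two largest inputs is standard exponential, so with probability $e^{-g_n}\to1$ the largest input is alone in its window. Its residual is then zero, and the criterion (2) at that input is a positive multiple of $\exp(2\theta_1)$. The unrestricted $s_R$ is therefore undefined, or zero if $\hat\sigma=0$ is allowed.

## 4. Summary and Conclusions

Once the slope is scaled by the bandwidth, the local exponential estimator and its auxiliary linear estimator solve the same linear system, up to a weight $1+O_p(h)$. Together with a bound that is uniform over weights, this gives the three theorems of MTZ with their rates, biases and variances, the third with the anchoring set made explicit. We have not addressed two extensions that MTZ mention without proof: several inputs, and a deterministic formula for the leading term of $B_{2n}$.

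## References

Fan, J. and Yao, Q. (1998). Efficient estimation of conditional variance functions in stochastic regression. *Biometrika*, 85:645–660.

Farrell, M. J. (1957). The measurement of productive efficiency. *Journal of the Royal Statistical Society A*, 120:253–290.

Hall, P., Wolff, R. C. L. and Yao, Q. (1999). Methods for estimating a conditional distribution function. *Journal of the American Statistical Association*, 94:154–163.

Härdle, W., Janssen, P. and Serfling, R. (1988). Strong uniform consistency rates for estimators of conditional functionals. *Annals of Statistics*, 16:1428–1449.

Kong, E., Linton, O. and Xia, Y. (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Econometric Theory*, 26:1529–1564.

Kristensen, D. and Lee, Y. J. (2019). Local polynomial estimation of time-varying parameters in nonlinear models. arXiv:1904.05209.

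Martins-Filho, C., Torrent, H. S. and Ziegelmann, F. A. (2013). Local exponential frontier estimation. *Brazilian Review of Econometrics*, 33(2):171–216.

Martins-Filho, C. and Yao, F. (2007). Nonparametric frontier estimation via local linear regression. *Journal of Econometrics*, 141:283–319.

Stute, W. (1982). The oscillation behavior of empirical processes. *Annals of Probability*, 10:86–107.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

Ziegelmann, F. A. (2002). Nonparametric estimation of volatility functions: the local exponential estimator. *Econometric Theory*, 18:985–991.

## Appendix: Proofs

We use two classical facts. Let $T_n$ be a sum of independent centered variables, each bounded in absolute value by $a_n$, and let $V(T_n)=w_n$.

- **Bernstein's inequality:** $P(|T_n|>t)\le2\exp\{-t^2/(2w_n+2a_nt/3)\}$ for $t>0$.
- **Lindeberg's theorem:** if $a_n\to0$ and $w_n\to w<\infty$, then $T_n\overset d\to N(0,w)$.

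The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $x$. For small $h$, A1 and A4 imply two properties of the design. First, almost surely every input within $h$ of $G$ lies in $H$. Second, for $x\in H$ we have $g_X\le C$ on $[x-2h,x+2h]$, and $g_X\ge c$ on at least one of $[x-h,x]$ and $[x,x+h]$.

**Proof of Lemma 1.** By linearity we may assume $0\le\zeta\le1$. For an interval $I$, let

$$D(I)=\sum_{i=1}^n\big(\zeta_i1\{X_i\in I\}-E[\zeta_i1\{X_i\in I\}]\big).$$

Partition the line into $n$ intervals, each of probability $1/n$ under $g_X$, and call a union of consecutive ones a block. An interval $I\subset[x-h,x+h]$ with $x\in H$ satisfies $I^-\subset I\subset I^+$ for two blocks, possibly empty, whose probabilities are at most $Ch$ and differ by at most $2/n$. Hence $|D(I)|\le\max_\pm|D(I^\pm)|+2$.

For a block $J$ of probability at most $Ch$, Bernstein's inequality gives

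$$P\big(|D(J)|>Anh\delta\big)\le2\exp\Big(-\frac{A^2\ln n}{2C+2A\delta/3}\Big)\le2n^{-3}$$

for a large constant $A$ and all large $n$. There are at most $n^2$ nonempty blocks, so $D(I)=O_p(nh\delta)$ uniformly over the intervals $I$ above.

If $\|\varphi\|\le1$, then $\|K\varphi\|\le C$. Thus $K\varphi$ is a difference of two nondecreasing functions from $[-1,1]$ to $[0,C]$. Each such function $\kappa$ equals $\int_0^C1\{\kappa>s\}\,ds$, and the sets $\{\kappa>s\}$ are intervals. By Fubini's theorem, the expression in the lemma is at most $2C\sup_I|D(I)|/(nh)=O_p(\delta)$ in absolute value. ∎

Taking $\zeta=1$ and $\varphi(t)=1,t,t^2$ has two consequences. The matrix $\int K(t)(1,t)^\top(1,t)\,dt$ is positive definite whether taken over $[0,1]$ or $[-1,0]$. Hence, on an event $\mathcal E_n$ determined by the inputs and of probability tending to one,

$$\text{the eigenvalues of }\langle zz^\top\rangle\text{ lie in }[c,C]\text{ for all }x\in H. \tag{7}$$

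Also, since $K$ is symmetric, $g_X$ is Lipschitz near $G_0$ and $\delta=o(h)$, we have uniformly on $G_0$

$$\langle1\rangle=g_X(x)+O_p(h),\qquad\langle u\rangle=O_p(h),\qquad\langle u^2\rangle=\sigma_K^2g_X(x)+O_p(h). \tag{8}$$

**Proof of Lemma 2.** a) On $\mathcal E_n$ and for $x\in H$,

$$\hat m(x)=\sum_jW_j(x)Y_j,\qquad W_j(x)=\frac{K(u_j)}{nh}(1,0)\langle zz^\top\rangle^{-1}z_j .$$

These weights reproduce affine functions and vanish when $|X_j-x|>h$. By (7), $|W_j|\le C/(nh)$ and $\sum_j|W_j|\le C$. By A2, $m''$ is bounded on compact subsets of $(0,\infty)$. Taylor's theorem therefore gives, for $X_i\in H$,

$$d_i:=\hat m(X_i)-m(X_i)=\beta_i+\sum_jW_j(X_i)\eta_j,\qquad|\beta_i|\le Ch^2, \tag{9}$$

where $\beta_i$ depends only on the inputs. The sum in (9) is $(1,0)\langle zz^\top\rangle^{-1}\langle z\eta\rangle$ evaluated at $x=X_i$, which is uniformly $O_p(\delta)$ by Lemma 1. Thus $\max_{X_i\in H}|d_i|=O_p(r)$. Since $\eta_i$ is bounded,

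$$e_i-\eta_i^2=d_i^2-2\eta_id_i=O_p(r)$$

uniformly over $X_i\in H$. This proves the bound on $e_i$. It also gives $e_i-v(X_i)=\xi_i+O_p(r)$, so Lemma 1 with $\zeta=\xi$ completes part a).

b) As $\langle d^2\rangle=O_p(r^2)$, it remains to bound $\langle\eta d\rangle$. Let $N$ be the number of inputs within $2h$ of $x$. Then $EN\le Cnh$, so $N=O_p(nh)$. By (9), on $\mathcal E_n$,

$$\langle\eta d\rangle=\sum_ia_i\eta_i+\sum_{i,j}a_{ij}\eta_i\eta_j,\qquad|a_i|\le\frac{Ch^2}{nh},\quad|a_{ij}|\le\frac C{(nh)^2},$$

where the sums run over these $N$ indices and the coefficients depend only on the inputs.

Given the inputs, the $\eta_i$ are independent, centered and bounded. A product $\eta_i\eta_j\eta_k\eta_l$ thus has conditional mean zero unless its indices are equal in pairs, which happens for at most $3N^2$ quadruples. Consequently, on $\mathcal E_n$,

$$E\big(\langle\eta d\rangle^2\,\big|\,X_1,\dots,X_n\big)\le\frac{CNh^4}{(nh)^2}+\frac{CN^2}{(nh)^4}=O_p(r^4).$$

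The conditional Markov inequality gives $\langle\eta d\rangle=O_p(r^2)$. ∎

**Proof of Theorem 1.** a) By (6) and the bounds on $\hat\theta$ and $v''$, we have $q_i=e_i-v(X_i)+O_p(h^2)$ uniformly over $x\in G$ and $|u_i|\le1$. Lemma 2 a) yields

$$|\langle q\,\varphi(u)\rangle|\le O_p(r)\,\|\varphi\|\quad\text{uniformly in }x\in G\text{ and }\varphi. \tag{10}$$

For the auxiliary estimator, put $\gamma=\gamma^*$ and $b=0$. For the exponential estimator, put $\gamma=\exp(\hat\theta_1)(1,\hat\theta_2)$ and $b=h\hat\theta_2$. In both cases $\tilde v=\gamma_1$, and we set

$$\Delta=\big(\gamma_1-v(x),\ h(\gamma_2-v'(x))\big)^\top.$$

The residual of either fit is $e_i-\tau_i-\gamma_1-\gamma_2hu_i=q_i-z_i^\top\Delta$. In the exponential case, $L_i(\hat\theta)=\gamma_1\exp(bu_i)$ with $\gamma_1>0$. Hence the normal equations for $\gamma^*$ and the equations (5) both read, exactly,

$$\big\langle\exp(bu)\,zz^\top\big\rangle\,\Delta=\big\langle\exp(bu)\,z\,q\big\rangle. \tag{11}$$

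Uniformly on $G$ we have $b=O_p(h)$, so the function $t\mapsto\exp(bt)-1$ has norm $O_p(h)$. The matrix in (11) is therefore $\langle zz^\top\rangle+O_p(h)$. By (10), the right side is $\langle zq\rangle+O_p(hr)$, and $\langle zq\rangle=O_p(r)$. Now (7) gives

$$\sup_G|\Delta|=O_p(r). \tag{12}$$

By (8) and (12), the first row of (11) becomes

$$g_X(x)\Delta_1=\langle q\rangle+O_p(hr)$$

uniformly on $G_0$. Since $hr=h^3+(h\ln n/n)^{1/2}$, part a) follows.

b) Taylor's theorem with Peano remainder, (6) and $\hat\theta(x)\overset p\to\theta^0(x)$ give, uniformly over $|u_i|\le1$,

$$v(X_i)-v(x)-v'(x)hu_i-\tau_i=\tfrac12h^2u_i^2\big(v''(x)-v(x)f'(x)^2\big)+o_p(h^2).$$

The left side equals $q_i-\xi_i-(e_i-\eta_i^2)$. Part a), Lemma 2 b), (8) and $r=o(h)$ thus imply

$$\tilde v(x)-v(x)-B_{1n}=\frac{\langle\xi\rangle}{g_X(x)}+O_p(hr)+o_p(h^2).$$

Since $nh^5=O(1)$, we have $\sqrt{nh}\,h^2=O(1)$ and $\sqrt{nh}\,hr=O(h\sqrt{\ln n})\to0$. Both remainders are therefore $o_p((nh)^{-1/2})$.

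The variable $\sqrt{nh}\,\langle\xi\rangle$ is a sum of independent centered terms bounded by $C/\sqrt{nh}$. Its variance is

$$\int K^2(t)\,\big[v^2(\mu_4-1)g_X\big](x+ht)\,dt\ \longrightarrow\ g_X^2(x)\sigma^4(x)\Omega(x).$$

Lindeberg's theorem gives the first limit. In particular $\tilde v-v=O_p((nh)^{-1/2})$ at $x$, so $\sqrt{\tilde v}-\sigma=(\tilde v-v)/(2\sigma)+O_p((nh)^{-1})$. This gives the second limit. ∎

**Proof of Theorem 2.** a) The derivation of (12) used only boundedness of $\hat\theta$, not consistency. For the exponential estimator, (12) says that

$$\exp\hat\theta_1=v+O_p(r),\qquad\hat\theta_2\exp\hat\theta_1=v'+O_p(r/h)$$

uniformly on $G$, where $v$ is bounded away from zero. Take the logarithm of the first relation, and divide the second by the first.

b) Consider all pairs $(x,\theta)$ with $x\in G$ and $Q_x(\theta)\le Q_x(f(x),0)$. Every bound below is uniform over these pairs. We show that $\theta=O_p(1)$.

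Take $M\ge2\max_Gv$ in Lemma 2 a), and work on the event $\max_{X_i\in H}e_i\le M$. For $|t|\le1$, define

$$p(t)=\theta_1-f(x)+h\theta_2t,\qquad\psi(t)=\min\{v(x)\exp p(t),\,M\}-v(x).$$

The fitted values are $L_i(\theta)=v(x)\exp p(u_i)$, and truncating them at $M$ cannot increase their distance from $e_i$. Thus $\langle(e-v(x)-\psi(u))^2\rangle\le\langle(e-v(x))^2\rangle$. Expanding the square,

$$\langle\psi(u)^2\rangle\le2\langle(e-v(x))\psi(u)\rangle\le O_p(h)\sup|\psi|. \tag{13}$$

The last step uses Lemma 2 a), $r=o(h)$, $|v(X_i)-v(x)|\le Ch$ for $|u_i|\le1$, and $\|\psi\|\le3\sup|\psi|$, which holds because $\psi$ is monotone.

Choose a half of $[-1,1]$ on which $g_X(x+ht)\ge c$, and let $t_1<t_2$ cut that half into three intervals of $K$-mass $1/6$. Put $s=\max_k|\psi(t_k)|$. By monotonicity, $|\psi|\ge s$ on $[-1,t_1]$ or on $[t_2,1]$. By Lemma 1, both $\langle1\{u\le t_1\}\rangle$ and $\langle1\{u\ge t_2\}\rangle$ exceed $c/7$ with probability tending to one. Hence (13) gives

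$$s^2\le O_p(h)\sup|\psi|. \tag{14}$$

Since $|\psi|\le M$, it follows that $s=o_p(1)$. Once $s\le v(x)/2$, the truncation is inactive at $t_1$ and $t_2$, so

$$|p(t_k)|=|\ln(1+\psi(t_k)/v(x))|\le Cs,\qquad k=1,2.$$

As $p$ is affine, $\sup|p|\le Cs$, and therefore $\sup|\psi|\le Cs$. Substituting this in (14) gives $s=O_p(h)$, so $\sup|p|=O_p(h)$. That is, $\theta_1-f(x)=O_p(h)$ and $\theta_2=O_p(1)$.

With probability tending to one, the nonempty closed sets $\{\theta:Q_x(\theta)\le Q_x(f(x),0)\}$, $x\in G$, thus lie in a common ball of radius $O_p(1)$. Minimizers over $\mathbb R^2$ exist and lie in that ball. The gradient of $Q_x$ vanishes at them, which is (5). ∎

**Proof of Theorem 3.** a) Since $\sigma$ is bounded away from zero on $G$, (i) gives $\omega:=\sup_G|\sigma/\hat\sigma(\cdot\,;g_n)-1|=O_p(\ell_n)$. By (1) and (3),

$$\frac{\sigma_R}{s_R}=\max_{i:X_i\in G}R_i\frac{\sigma(X_i)}{\hat\sigma(X_i;g_n)}.$$

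As $0\le R_i\le1$, this lies between $\max_{i:X_i\in G}R_i-\omega$ and $1+\omega$. By (ii), $\sigma_R/s_R=1+O_p(\ell_n)$. This proves part a) and shows that $B_{2n}=O_p(\ell_n)$.

b) By the definition of $B_{2n}$,

$$\sqrt{nh}\,\big(\hat\rho(x)-\rho(x)-B_{2n}\big)=\frac{\sqrt{nh}\,\big(\hat\sigma(x;h)-\sigma(x)\big)}{s_R}.$$

Because $nh^5\to0$, we have $\sqrt{nh}\,B_{1n}\to0$. Theorems 1 and 2 then show that the numerator converges in distribution to $N(0,\sigma^2(x)\Omega(x)/4)$. The denominator converges in probability to $\sigma_R$, and Slutsky's theorem gives the stated limit.

Finally, if $ng_n^5/\ln n\to\infty$, then $g_n$ satisfies (4) and $(\ln n/(ng_n))^{1/2}=o(g_n^2)$. Theorem 2, applied with bandwidth $g_n$, gives (i) with $\ell_n=g_n^2$. ∎
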